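# Identification of long-range dependent subordinated Gaussian time series and of their dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the law of a long-range dependent subordinated Gaussian time series $X_t=G(\xi_t)$ determines both the function $G$, up to reflection, and the law of $\xi$. Here $G$ is any non-constant measurable function, and it may take only two values. For a pair of such series, the joint law also determines all cross-correlations of the Gaussian processes. In particular, the observed series are independent only if the Gaussian processes are, and this extends to vector-valued Gaussian processes. All these statements fail for white noise. We further prove that, unless $G$ is even, some function of finitely many observations has Hermite rank one, whatever the rank of $G$. As an application, a single test of finite-sample level detects latent cross-correlations at the optimal rate $n^{-1/2}$ for all memory parameters and all transformations that are not even. The proofs rest on a lifting theorem for stationary laws of vanishing relative entropy rate.

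## 1. Introduction

Suppose that we observe two time series $X_t=G_1(\xi_t)$ and $Y_t=G_2(\eta_t)$, where $(\xi,\eta)$ is a stationary, long-range dependent Gaussian process and $G_1,G_2$ are unknown measurable functions. We want to know what the observations reveal about $(\xi,\eta)$, and in particular whether a dependence between $\xi$ and $\eta$ can be detected. We will see that, under standard spectral conditions, the law of the observations determines the whole representation up to signs.

Gaussian subordination has been a basic model for long memory since Dobrushin and Major (1979) and Taqqu (1979). Tests for independence of two series were developed by Haugh (1976) and Shao (2009) using cross-correlations, and by Davis et al. (2018) using distance covariance under mixing conditions. Betken and Dehling (2021) brought distance covariance to the subordinated model. Their null distribution is derived for independent $\xi$ and $\eta$. Their hypothesis is that $X$ and $Y$ are independent. Their consistency theorem applies when some pair $(X_0,Y_k)$ is dependent. This raises the question of how these three notions of independence are related. Moreover, their normalizations involve memory parameters and Hermite ranks, which are defined through a representation. It is not evident that these quantities are properties of the observed process at all.

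For monotone $G$, uniqueness of the representation is classical. The marginal distribution gives $G$, and the correlations can then be inverted; see Van Vleck and Middleton (1966) and Jia et al. (2023). Identifiability results in nonlinear independent component analysis, such as Hälvä et al. (2024), assume an injective transformation. For general $G$, Beran et al. (2016) test for the Hermite rank. Bai and Taqqu (2018) show that ranks above one are unstable under perturbations, and Bai and Taqqu (2016) give short-range dependent subordinated processes that are not strongly mixing. Whether independent functions of a Gaussian vector must depend on independent coordinates is the unlinking problem of Kagan et al. (1973). It is studied for special classes, such as polynomials or convex functions (Hargé, 2005), since the answer is negative for measurable functions.

For general stationary series, Harris (2020) gives a time-shift test of finite-sample level. Yao et al. (2026) characterize consistent testability of independence in terms of shared eigenfrequencies, and obtain rates under summable mixing coefficients. These results concern the observed series. They do not say whether a latent dependence survives the transformations, or at which order.

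In this paper we place no condition on the transformations other than that they are not constant. We prove that the representation is unique and that independence of $X$ and $Y$ is equivalent to independence of $\xi$ and $\eta$. We also show that the $n^{-1/2}$ detection rate holds for all Hermite ranks, provided neither transformation is even. To our knowledge, none of this was known for general transformations.

Our starting point comes from statistical mechanics. Constant shifts of a Gaussian field with a spectral pole have zero specific relative entropy (Künsch, 1981), and their cost is of the order of a capacity (Bolthausen and Deuschel, 1993). Zero specific relative entropy passes to images under local maps (van Enter et al., 1993). We use these ideas to recover the law of $G(\xi+\mu)$, for every $\mu$, from the law of $G(\xi)$.

Section 2 states the main results. Section 3 outlines the proofs and lists the auxiliary results. Section 4 gives examples and describes the limits of the theory. The appendix contains the standard tools and all proofs.

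## 2. Main results

### 2.1. Notation and outline of approach

Processes are indexed by $\mathbb Z$, and $T$ is the shift. Functions on $\mathbb R^d$ are identified if they agree almost everywhere, and "constant" and "even" are meant in this sense. We write $\varepsilon$ for standard Gaussian white noise independent of the other Gaussian processes in question, and $C$ for constants that may change from line to line.

**Assumption 1.** The centered, stationary, $\mathbb R^d$-valued Gaussian process has a spectral density matrix $f$ on $[-\pi,\pi]$, with diagonal entries $f_1,\dots,f_d$, such that:

(a) $f_l(\lambda)=|\lambda|^{D_l-1}L_l(1/|\lambda|)$ with $D_l\in(0,1)$ and $L_l$ slowly varying. Each $f_l$ is bounded away from zero, and is bounded outside every neighbourhood of the origin.

(b) $f\ge c_0\operatorname{diag}(f_1,\dots,f_d)$ for some $c_0>0$.

Fractional Gaussian noise and invertible FARIMA processes with long memory satisfy (a). Condition (b) is void for $d=1$. For $d=2$ it keeps the coherence away from one.

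It is useful to allow observation noise. A *model* $(K,\xi)$ consists of a process $\xi$ satisfying Assumption 1 and a Markov kernel $K$ from $\mathbb R^d$ to a compact metric space $S$. Given $\xi$, the observations $X_t$ are independent with laws $K(\xi_t,\cdot)$. Subordination is the case $K(x,\cdot)=\delta_{G(x)}$, with $S=[-\infty,\infty]$.

For $\mu\in\mathbb R^d$, the *phase* $P_\mu$ is the law of $X$ when every $\xi_t$ is replaced by $\xi_t+\mu$. It is stationary and ergodic, and only $P_0$ is observed. A *window function* $F$ is a bounded measurable function of finitely many observations. Its *response*
$$u_F(\mu)=\int F\,dP_\mu$$
is real analytic. We write $u_g$ when $F=g(X_0)$.

In the subordinated case, $u_g$ is a Gaussian convolution of $g\circ G$. Hence the map $\mu\mapsto P_\mu$ determines $G$, and it suffices to recover this map from $P_0$. Long memory makes the relative entropy of $P_\mu$ with respect to $P_0$ grow sublinearly, a property that does not refer to any representation. We show that it forces $P_\mu$ to be a phase, or a limit of phases, of every other representation. Covariances at large lags then identify the parameter $\mu$.

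### 2.2. Main theorems

**Theorem 2.1.** *Let $\xi,\eta,\tilde\xi,\tilde\eta$ be real-valued with unit variance, and let all transformations be measurable and non-constant.*

*(i) Let $\xi$ and $\tilde\xi$ satisfy Assumption 1. The processes $G(\xi)$ and $\tilde G(\tilde\xi)$ have the same law if and only if $\tilde\xi\overset{\mathcal D}=\xi$ and $\tilde G(x)=G(\sigma x)$ for a sign $\sigma$.*

*(ii) Let $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ satisfy Assumption 1. The processes $(G_1(\xi),G_2(\eta))$ and $(\tilde G_1(\tilde\xi),\tilde G_2(\tilde\eta))$ have the same law if and only if there are signs $\sigma_1,\sigma_2$ with*
$$(\tilde\xi,\tilde\eta)\overset{\mathcal D}=(\sigma_1\xi,\sigma_2\eta),\qquad \tilde G_l(x)=G_l(\sigma_lx),\quad l=1,2 .$$

For example, if $A$ is a Borel set with $0<P(\xi_0\in A)<1$, the law of the binary sequence $1\{\xi_t\in A\}$ determines $A$ up to reflection, together with all correlations of $\xi$. In particular, the memory parameter and the Hermite rank are identified separately.

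The next theorem allows arbitrary unknown observation noise, as in stochastic volatility and count models. The only new ambiguities are the scale of $\xi$ and a transfer of Gaussian white noise between $\xi$ and $K$.

**Theorem 2.2.** *Let $(K,\xi)$ and $(\tilde K,\tilde\xi)$ be models with $d=1$ that generate the same law, and let $K$ be non-constant. After possibly exchanging the two models, there are $a\ne0$ and $s\ge0$ such that*
$$\tilde\xi\overset{\mathcal D}=a(\xi+s\varepsilon),\qquad K(x,\cdot)=\mathrm E\,\tilde K\big(a(x+s\varepsilon_0),\cdot\big)\quad\text{for almost every }x .$$

For independence we can treat any dimension. For a function $G$ on $\mathbb R^p$, let $N(G)$ be the space of vectors $a$ with $G(\cdot+sa)=G$ for all $s\in\mathbb R$.

**Theorem 2.3.** *Let $(\xi,\eta)$, with values in $\mathbb R^p\times\mathbb R^q$, satisfy Assumption 1. Let $G_1,G_2$ be real-valued and measurable, and let $\pi_l$ be the orthogonal projection onto $N(G_l)^\perp$. Then $G_1(\xi)$ and $G_2(\eta)$ are independent processes if and only if $\pi_1\xi$ and $\pi_2\eta$ are. For $p=q=1$ and non-constant $G_1,G_2$, this means that $\xi$ and $\eta$ are independent.*

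Identification does not yet give a rate of detection. For that we need observable quantities that respond to $\xi$ at first order.

**Theorem 2.4.** *Let $X=G(\xi)$, where $\xi$ satisfies Assumption 1 with $d=1$. There is a window function $F$ with $u_F'(0)\neq0$ if and only if $G$ is not even. In that case*
$$\operatorname{Var}\Big(\sum_{t=1}^n F\circ T^t-u_F'(0)\sum_{t=1}^n\xi_t\Big)=o\Big(\operatorname{Var}\sum_{t=1}^n\xi_t\Big), \tag{1}$$
*and $X$ is not strongly mixing.*

We now define a test based on $(X_t,Y_t)$, $1\le t\le n$. Consider the functions $\prod_{t\in J}1\{X_t\le q_t\}$, with $J\subset\mathbb Z$ finite and $q_t$ rational. Let $(F_j,H_j)$, $j\ge1$, list all pairs of one such function of $X$ and one such function of $Y$. For a given $j$, put
$$A_t=F_j\circ T^t-F_j\circ T^{t-1},\qquad B_t=H_j\circ T^t-H_j\circ T^{t-1},\qquad V_j(s)=\Big|\sum_{n/3\le t\le 2n/3}A_tB_{t+s}\Big| .$$
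We reject independence if
$$\#\{|s|\le 4^i:\ V_j(s)\ge V_j(0)\}\le\alpha\,2^{i-j} \tag{2}$$
for some $i,j\ge1$ for which all these quantities can be computed from the sample. This is a Bonferroni combination of the shift tests of Harris (2020).

Write $\rho_\xi,\rho_\eta$ for the autocovariance functions.

**Theorem 2.5.** *For every $n$, the test has level $\alpha$ whenever $X$ and $Y$ are independent and stationary. Now let $X=G_1(\xi)$ and $Y=G_2(\eta)$, with real-valued, jointly Gaussian $\xi,\eta$ and non-constant $G_1,G_2$.*

*(i) If $(\xi,\eta)$ satisfies Assumption 1 and $\xi,\eta$ are dependent, the power tends to one.*

*For the remaining parts, fix marginal laws satisfying Assumption 1. Let $\operatorname{Cov}(\xi_t,\eta_{t+k})=\theta_nc(k)$, where $c\ne0$ has finite support and $\theta_n\to0$.*

*(ii) If neither $G_1$ nor $G_2$ is even and $n^{1/2}|\theta_n|\to\infty$, the power tends to one. If $n^{1/2}\theta_n\to0$, no test of level $\alpha$ has limiting power above $\alpha$.*

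*(iii) If $\rho_\xi(k)\rho_\eta(k)\ne0$ for infinitely many $k$ and $n^{1/4}|\theta_n|\to\infty$, the power tends to one, whether or not the transformations are even.*

### 2.3. A lifting theorem for laws of vanishing relative entropy rate

Let $(K,\xi)$ be a model. For small $b>0$ we can write $\xi\overset{\mathcal D}=\zeta+b\varepsilon$, where $\zeta$ again satisfies Assumption 1. Put $K^b(x,\cdot)=\mathrm EK(x+b\varepsilon_0,\cdot)$. Then $(K^b,\zeta)$ has the same phases as $(K,\xi)$. For every window function $F$, the conditional mean $\bar F=\mathrm E[F\mid\zeta]$ is a function of finitely many $\zeta_t$ with bounded derivatives of all orders.

Write $Kg(x)=\int g\,dK(x,\cdot)$. Let $\mathcal H$ be the closure of the translates $K^b(z+\cdot)$, $z\in\mathbb R^d$, under locally uniform convergence of $Kg$ for all $g\in C(S)$. It is compact and metrizable by the Arzelà–Ascoli theorem.

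Let $\Gamma_n$ be the covariance matrix of $(\zeta_1,\dots,\zeta_n)$, and put
$$\langle v,w\rangle_n=v^\top\Gamma_n^{-1}w,\qquad \|v\|_n^2=\langle v,v\rangle_n .$$
The superscript $(n)$ denotes the marginal law at times $1,\dots,n$.

**Theorem 2.6.** *Let $Q$ be a stationary ergodic law on $S^{\mathbb Z}$ with $e_n:=\mathrm{KL}(Q^{(n)}\|P_0^{(n)})=o(n)$. Then $Q$ is generated by $(K^*,\zeta)$ for some $K^*\in\mathcal H$.*

*More precisely, let $\Lambda_n=dQ^{(n)}/dP_0^{(n)}$. For each large $n$ there is a random vector $\Delta=(\Delta_1,\dots,\Delta_n)$ with*
$$\mathrm E\|\Delta\|_n^2\le2e_n,\qquad \mathrm E\Delta_t=\mathrm E[\Lambda_n(X)\zeta_t]$$
*and with the following property. If $\tau$ is uniform on $\{1,\dots,n\}$ and independent of $\Delta$, then every subsequential limit law of $K^b(\Delta_\tau+\cdot)$ is carried by kernels $K^*$ for which $(K^*,\zeta)$ generates $Q$.*

## 3. Outline of proofs and auxiliary results

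The first lemma says that constant shifts have small norm and that all shifts of small norm vary slowly.

**Lemma 3.1.** *Let $d=1$ and $\beta_n=n/f(1/n)$. For all $v\in\mathbb R^n$,*
$$\sum_{t<n}(v_{t+1}-v_t)^2\le C\|v\|_n^2,\qquad \frac1n\sum_{t\le n}v_t^2\le \frac{C}{\beta_n}\|v\|_n^2, \tag{3}$$
$$\|v\|_n^2\le C\beta_n\Big(|v_1|+\sum_{t<n}|v_{t+1}-v_t|\Big)^2. \tag{4}$$
*In particular, with $\mathbf 1=(1,\dots,1)$, we have $\kappa_n:=\|\mathbf 1\|_n^2\asymp\beta_n=o(n)$.*

For $d>1$, we have $c_0\operatorname{diag}f\le f\le d\operatorname{diag}f$. So $\|v\|_n^2$ is comparable to the sum of the coordinatewise squared norms, and the first inequality in (3) remains valid. By data processing,
$$\mathrm{KL}(P_\mu^{(n)}\|P_0^{(n)})\le\tfrac12\|(\mu,\dots,\mu)\|_n^2=o(n). \tag{5}$$
Thus Theorem 2.6 lifts the phases of one model to any other model with the same law.

For $d=1$, (3) also gives
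$$\mathrm E\Delta_\tau^2\le Ce_n/\beta_n. \tag{6}$$
Along a subsequence on which the right-hand side is bounded, every limit law of $\Delta_\tau$ is carried by $\{z:P_z=Q\}$. This leads to the following result.

**Proposition 3.2.** *Under the assumptions of Theorem 2.2, $\tilde K$ is non-constant, and there is $a\ne0$ such that $P_\mu=\tilde P_{a\mu}$ for all $\mu$. The autocovariances satisfy $\tilde\rho(k)=a^2\rho(k)$ for all $k\ne0$.*

Theorems 2.2 and 2.1(i) follow by deconvolution. Cross-covariances are read off from the phases by the next lemma, which together with Theorem 2.6 yields Theorem 2.3.

**Lemma 3.3.** *Let $(U,V)$ and $(\tilde U,\tilde V)$ be centered Gaussian vectors with $U\overset{\mathcal D}=\tilde U$, $V\overset{\mathcal D}=\tilde V$ and cross-covariance matrices $M,\tilde M$. Let $\phi,\psi$ be bounded and measurable, and suppose that*
$$\mathrm E\,\phi(\mu+U)\psi(\nu+V)=\mathrm E\,\phi(\mu+\tilde U)\psi(\nu+\tilde V)\quad\text{for all }\mu,\nu .$$
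*Then $\omega^\top(M-\tilde M)\omega'=0$ for all $\omega\perp N(\phi)$ and $\omega'\perp N(\psi)$.*

Theorem 2.4 is proved by contradiction. If no window function responds at first order, then $\mathrm E\Delta$ is orthogonal to $\mathbf 1$ and yet close to a multiple of $\mathbf 1$ in most coordinates. This forces $\kappa_n$ to grow faster than $n$.

Theorem 2.4 and the following expansion then settle the sign of the cross-covariance in Theorem 2.1(ii).

**Lemma 3.4.** *Let $(\xi,\eta)$ satisfy Assumption 1 with real-valued components, and let $X=G_1(\xi)$, $Y=G_2(\eta)$. With $w_k=(1-|k|/n)_+$ and $c(k)=\operatorname{Cov}(\xi_0,\eta_k)$, put*
$$a_n=\sum_kw_kc(k),\qquad s_n=\sum_kw_k\rho_\eta(k).$$
*Let $W$ be a window function of $(X,Y)$ and $H$ one of $Y$. In the phase $(\mu,\nu)$,*
$$\sum_kw_k\operatorname{Cov}(W,H\circ T^k)=u_H'(\nu)\,\big(a_n\partial_\mu+s_n\partial_\nu\big)u_W(\mu,\nu)+R_n(\mu,\nu),$$
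*where $R_n$ and each of its partial derivatives are $o(s_n)$.*

## 4. Examples and limits of the theory

**Pairwise independence at all lags.** Let $X_t=|\xi_t|$ and $Y_t=\operatorname{sign}\eta_t$. By the symmetry $(\xi,\eta)\mapsto(-\xi,-\eta)$, each pair $(X_0,Y_k)$ is independent. So all distance cross-covariances vanish, whatever the cross-correlations. If $(\xi,\eta)$ is white noise, $X$ and $Y$ are even independent as processes. Under Assumption 1, however, they are dependent as soon as $\xi$ and $\eta$ are.

**Binary series of high Hermite rank.** Given $r$, Lyapunov's convexity theorem provides an odd function $G$ with values $\pm1$ that is orthogonal, under the Gaussian measure, to all polynomials of degree below $r$. Every non-constant function of $G(\xi_0)$ then has Hermite rank at least $r$. For large $r$, all such functions have summable covariances. With $G_1=G_2=G$, the pairwise covariances under the alternatives of Theorem 2.5 are $O(|\theta_n|^r)$. Nevertheless, the series are not strongly mixing, and $\theta_n$ is detected at the rate $n^{-1/2}$.

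**The role of the assumptions.** For white noise, $G$ can be composed with any map that preserves the Gaussian measure, so Theorem 2.1 fails. For even $G$, the process $(-1)^t\xi_t$ gives the same observations as $\xi$, so some condition is needed on both representations.

Theorem 2.1 also fails for a single transformation of a Gaussian vector. Let $G(x)=x_2$ if $x_1>0$ and $G(x)=x_3$ otherwise, and let the first coordinate process be independent of the other two. The observed law then does not depend on the lag-zero covariance of the second and third coordinates.

We do not know whether Theorem 2.1 extends to all short-memory processes other than white noise. We give no rate for estimating $G$, and we do not claim that $n^{-1/4}$ is optimal for even transformations. The test is designed to establish rates, and its finite-sample power is not studied here.

## Appendix A. Gaussian expansions and other tools

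**(A1) Hermite expansion.** Let $(U,V)$ be centered bivariate Gaussian with positive variances and covariance $r$. For bounded $\phi,\psi$, put $u(\mu)=\mathrm E\phi(\mu+U)$ and $v(\nu)=\mathrm E\psi(\nu+V)$. Then
$$\mathrm E\,\phi(\mu+U)\psi(\nu+V)=\sum_{m\ge0}\frac{r^m}{m!}u^{(m)}(\mu)v^{(m)}(\nu).$$
Also, $u$ determines $\phi$ once $\operatorname{Var}U$ is given.

**(A2) Gaussian interpolation.** Let $U,V$ be jointly Gaussian vectors with fixed marginal laws and cross-covariance $\theta M$. For bounded $\Phi,\Psi$ with bounded derivatives of all orders,
$$\frac d{d\theta}\mathrm E\,\Phi(U)\Psi(V)=\sum_{i,j}M_{ij}\,\mathrm E\,\partial_i\Phi(U)\,\partial_j\Psi(V).$$

**(A3) Talagrand (1996).** If $\mathrm{KL}(R\|\mathcal N(0,\Gamma))<\infty$, there are $Z\sim\mathcal N(0,\Gamma)$ and $\Delta$ with $Z+\Delta\sim R$ and $\mathrm E\,\Delta^\top\Gamma^{-1}\Delta\le2\,\mathrm{KL}(R\|\mathcal N(0,\Gamma))$.

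**(A4) Arcones (1994, Lemma 1).** Let $U,V$ be jointly Gaussian standard normal vectors of equal dimension. Suppose that their cross-covariance matrix has absolute row and column sums at most $r\le1$. If $\Phi$ has Hermite rank at least $q$, then $|\operatorname{Cov}(\Phi(U),\Phi(V))|\le r^q\operatorname{Var}\Phi(U)$.

**(A5) Carbery and Wright (2001).** A non-zero polynomial $\Pi$ of degree at most $q$ in Gaussian variables satisfies $P(|\Pi|\le\delta\|\Pi\|_{L^2})\le Cq\,\delta^{1/q}$, with a universal $C$.

**(A6) Harris (2020, Theorem 2).** For a stationary real sequence $V(s)$,
$$P\big(\#\{|s|\le N:V(s)\ge V(0)\}\le M\big)\le M/(N+1).$$

## Appendix B. Proofs

### Proof of Lemma 3.1

Here $f$ denotes the spectral density of $\zeta$, which is comparable to that of $\xi$. Write $\hat v(\lambda)=\sum_tv_te^{it\lambda}$. If $v=\Gamma_n^{1/2}w$, then $\|v\|_n=|w|$. So (3) amounts to operator norm bounds for the covariance matrix of the increments of $\zeta$ and for $\Gamma_n$.

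The first norm is bounded because $|1-e^{i\lambda}|^2f(\lambda)$ is bounded. For the second, let $w$ be a unit vector. Karamata's theorem and Theorem 1.5.3 of Bingham et al. (1987) give
$$\int|\hat w|^2f\le n\int_{|\lambda|\le1/n}f+2\pi\sup_{|\lambda|\ge1/n}f\le Cf(1/n). \tag{7}$$

For (4), note that
$$\|v\|_n=\sup\Big\{\sum_tw_tv_t:\ \operatorname{Var}\Big(\sum_{t\le n}w_t\zeta_t\Big)\le1\Big\}. \tag{8}$$
By Parseval's identity and the Cauchy–Schwarz inequality, $\|v\|_n^2\le C\int|\hat v|^2/f$. If $V$ denotes the bracket in (4), summation by parts gives $|\hat v(\lambda)|\le V\min(n,\pi/|\lambda|)$. Karamata's theorem yields $\int\min(n,\pi/|\lambda|)^2/f\le C\beta_n$. The last assertion is the case $v=\mathbf 1$ of (3) and (4). ∎

### Proof of Theorem 2.6

Tilt the joint law of $(\zeta_t,X_t)_{1\le t\le n}$ by the density $\Lambda_n(X)$, and call the result $\mathbb Q_n$. Under $\mathbb Q_n$, the observations have law $Q^{(n)}$. By the chain rule, $e_n$ is the sum of two non-negative terms:

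- the relative entropy of the $\mathbb Q_n$-law of $\zeta$ with respect to $\mathcal N(0,\Gamma_n)$;
- the mean relative entropy of $\mathbb Q_n(X\in\cdot\mid\zeta)$ with respect to $\bigotimes_tK^b(\zeta_t,\cdot)$.

Fix $g_1,\dots,g_m\in C(S)$. Relative entropy with respect to a product measure is superadditive over disjoint blocks. So the conditional entropies of all blocks of length $m$ sum to at most $me_n=o(n)$. Pinsker's inequality and stationarity of $Q$ give
$$\int\prod_{i=1}^mg_i(X_i)\,dQ=\frac1n\sum_{t=1}^{n-m}\mathrm E_{\mathbb Q_n}\prod_{i=1}^mK^bg_i(\zeta_{t+i})+o(1). \tag{9}$$

By (A3), the $\mathbb Q_n$-law of $\zeta$ can be realized as $\zeta+\Delta$, where $\zeta$ has its original law and $\mathrm E\|\Delta\|_n^2\le2e_n$. This also gives the formula for $\mathrm E\Delta_t$. Extend $\zeta$ to all of $\mathbb Z$, take $\tau$ independent of $(\zeta,\Delta)$, and put $K_t=K^b(\Delta_t+\cdot)$. Boundary values of $\tau$ have vanishing probability and are ignored.

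By (3), $\Delta_{\tau+i}-\Delta_\tau\to0$ in probability for fixed $i$. The functions $K^bg_i$ are bounded and Lipschitz, so the right-hand side of (9) equals
$$\mathrm E\prod_{i=1}^mK_\tau g_i(\zeta_{\tau+i})+o(1).$$

The pairs $(K_\tau,T^\tau\zeta)$ are tight. Let $(K^*,\zeta^*)$ be a subsequential limit, so that $\zeta^*\overset{\mathcal D}=\zeta$. The distance between $K_{\tau+1}$ and $K_\tau$ tends to zero in probability. Hence $(K^*,T\zeta^*)\overset{\mathcal D}=(K^*,\zeta^*)$. For bounded $\Phi$, the variable $\mathrm E[\Phi(K^*)\mid\zeta^*]$ is therefore shift invariant, and it is constant by ergodicity. So $K^*$ and $\zeta^*$ are independent.

Passing to the limit in (9), we find that $Q$ is the average, over $K^*$, of the stationary laws generated by $(K^*,\zeta)$. Since $Q$ is ergodic, almost all of these laws equal $Q$. ∎

### Proof of Proposition 3.2

We have $\rho(k)\to0$, and $\rho(k)\ne0$ infinitely often because $f$ is unbounded. Choose a bounded $g$ for which $u=u_g$ is non-constant, and let $\tilde u=\tilde u_g$. By (A1), $\operatorname{Cov}(g(X_0),g(X_k))\ne0$ whenever $\rho(k)$ is small and non-zero. Hence $\tilde u$ and $\tilde K$ are non-constant too. The claim is thus symmetric in the two models, and we may assume that $\beta_n\le\tilde\beta_n$ infinitely often.

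*Matching the phases.* Apply Theorem 2.6 to the second model with $Q=P_\mu$, along these values of $n$. By (5) and (6), there is $z(\mu)$ with
$$\tilde P_{z(\mu)}=P_\mu,\qquad|z(\mu)|\le C_0|\mu| .$$
Choose $\delta>0$ such that $u'$ has no zero in $(0,\delta)$ and $\tilde u'$ has none in $0<|z|\le C_0\delta$. For $\mu\in(0,\delta)$ we have $\tilde u(z(\mu))=u(\mu)\ne u(0)=\tilde u(0)$, so $z(\mu)\ne0$. After reflecting the second model if necessary, the set $I=\{\mu\in(0,\delta):z(\mu)>0\}$ is uncountable.

Invert $\tilde u$ on $(0,C_0\delta)$ and put $\Psi=\tilde u^{-1}\circ u$. This function is defined and analytic on $(0,\sup I)$. It agrees with $z$ on $I$, and $\Psi(0+)=0$.

*Linearity.* For $\mu\in I$, compute the covariance of $g(X_0)$ and $g(X_k)$ under $P_\mu$ in both models. As $k\to\infty$, (A1) gives
$$\rho(k)\,u'(\mu)^2\,(1+o(1))=\tilde\rho(k)\,\tilde u'(\Psi(\mu))^2\,(1+o(1)).$$
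Thus $\Psi'(\mu)^2$ is the limit of $\tilde\rho(k)/\rho(k)$ along the lags with $\rho(k)\neq0$. This limit does not depend on $\mu\in I$. By analyticity, $\Psi(\mu)=a\mu$ with $a\neq0$. For each window function $F$, the identity $u_F(\mu)=\tilde u_F(a\mu)$ holds on $I$, and hence on $\mathbb R$.

*The covariances.* Rescale the second model so that $a=1$. Fix $k\ne0$ and $v>\max(|\rho(k)|,|\tilde\rho(k)|)$. Integrate $\int g(X_0)g(X_k)\,dP_\mu$ over $\mu\sim\mathcal N(0,v)$. This adds $v$ to the variances and to the covariance of the Gaussian pair. With $w=u*\mathcal N(0,v)$, (A1) gives
$$\sum_m\frac{(\rho(k)+v)^m}{m!}w^{(m)}(0)^2=\sum_m\frac{(\tilde\rho(k)+v)^m}{m!}w^{(m)}(0)^2 .$$
Since $w$ is non-constant, this power series is strictly increasing for positive arguments. Hence $\rho(k)=\tilde\rho(k)$. ∎

### Proof of Theorems 2.2 and 2.1(i)

Take $a$ from Proposition 3.2. After possibly exchanging the models, $s^2=\operatorname{Var}(\tilde\xi_0/a)-\operatorname{Var}\xi_0$ is non-negative. Then $\tilde\xi\overset{\mathcal D}=a(\xi+s\varepsilon)$. The identity $u_g(\mu)=\tilde u_g(a\mu)$ says that $Kg$ and $x\mapsto\mathrm E\tilde Kg(a(x+s\varepsilon_0))$ have the same convolution with the law of $\xi_0$. So they agree almost everywhere. A countable dense set of $g\in C(S)$ gives Theorem 2.2.

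Now let both kernels be deterministic. If $s>0$, then for each Borel set $B$ the zero-one valued function $K(\cdot,B)$ agrees almost everywhere with a continuous function, and is therefore constant. This is impossible because $K$ is non-constant. So $s=0$, and the unit variances force $a=\pm1$. The converse is clear. ∎

### Proof of Lemma 3.3

Take Fourier transforms in $(\mu,\nu)$, in the sense of tempered distributions. The distribution $\hat\phi\otimes\hat\psi$ is annihilated by a positive smooth function times
$$e^{-\omega^\top M\omega'}-e^{-\omega^\top\tilde M\omega'} .$$
Hence $\omega^\top(M-\tilde M)\omega'=0$ on $\operatorname{supp}\hat\phi\times\operatorname{supp}\hat\psi$, and by bilinearity on the spans of these supports.

Suppose that $a\perp\operatorname{supp}\hat\phi$. Convolve $\phi$ with a Schwartz function whose Fourier transform has compact support. Along each line in direction $a$, the result is bounded with spectrum in $\{0\}$, so it is constant. Hence $a\in N(\phi)$. The span of $\operatorname{supp}\hat\phi$ therefore contains $N(\phi)^\perp$, and the same holds for $\psi$. ∎

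### Proof of Theorem 2.3

Sufficiency holds because $G_l$ factors through $\pi_l$ almost everywhere.

Conversely, suppose that the observed series are independent. Their law is then also generated by the model in which $\eta$ is replaced by a copy independent of $\xi$. In this second model, the two parts of $\zeta$ are independent. Every kernel in its set $\mathcal H$ has the form $K_1^*(x,\cdot)\otimes K_2^*(y,\cdot)$.

By (5) and Theorem 2.6, each phase $P_{(\mu,\nu)}$ of the original model is generated by such a kernel. So the two observed series are independent in every phase. Apply Lemma 3.3 with $(U,V)=(\xi_0,\eta_k)$, $\tilde M=0$, $\phi=\arctan G_1$ and $\psi=\arctan G_2$. It shows that $\pi_1\xi_0$ and $\pi_2\eta_k$ are uncorrelated for all $k$. ∎

### Proof of Lemma 3.4

We have $s_n=n^{-1}\operatorname{Var}\sum_{t=1}^n\eta_t\asymp f_2(1/n)\to\infty$. The upper bound is (7), and the lower bound comes from the frequencies $|\lambda|\le1/n$.

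We first show that
$$\sum_{|k|\le2n}\big(c(k)^2+\rho_\eta(k)^2\big)=o(s_n). \tag{10}$$
Let $N=4n$ and $\mathcal F_N(\lambda)=N^{-1}|\sum_{t=1}^Ne^{it\lambda}|^2$. The cross-spectral density satisfies $|f_{12}|^2\le f_1f_2$. Hence
$$\sum_{|k|\le2n}c(k)^2\le2\iint\mathcal F_N(\lambda-\lambda')|f_{12}(\lambda)||f_{12}(\lambda')|\,d\lambda\,d\lambda'\le2\int f_1\cdot(\mathcal F_N*f_2).$$
By (7), $\mathcal F_N*f_2\le Cs_n$. Moreover, this convolution stays bounded at each $\lambda\ne0$. Dominated convergence shows that the integral is $o(s_n)$. Replacing $f_1$ and $f_{12}$ by $f_2$ gives the bound for $\rho_\eta$.

For all but finitely many $k$, the windows of $W$ and $H\circ T^k$ are disjoint, so their covariance is that of $\bar W$ and $\bar H\circ T^k$. Apply (A2) twice. This covariance equals
$$\sum_{i,j}\Big(c(k+j-i)\,\mathrm E\,\partial_{1,i}\bar W+\rho_\eta(k+j-i)\,\mathrm E\,\partial_{2,i}\bar W\Big)\,\mathrm E\,\partial_j\bar H,$$
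up to an error of at most $C\sum_{i,j}\big(c(k+j-i)^2+\rho_\eta(k+j-i)^2\big)$. Here $i,j$ range over the two windows, and $\partial_{l,i}$ is the derivative in coordinate $l$ at time $i$. Derivatives in $(\mu,\nu)$ obey bounds of the same form, since they only replace $\bar W,\bar H$ by their derivatives.

Now sum against $w_k$. Shifting the weights by a fixed lag changes $a_n$ and $s_n$ by $O(1)$, and the errors sum to $o(s_n)$ by (10). Finally,
$$\sum_i\mathrm E\,\partial_{1,i}\bar W=\partial_\mu u_W,\qquad\sum_i\mathrm E\,\partial_{2,i}\bar W=\partial_\nu u_W,\qquad\sum_j\mathrm E\,\partial_j\bar H=u_H' .\qquad∎$$

### Proof of Theorem 2.4

If $G$ is even, every $u_F$ is even, so $u_F'(0)=0$. Now let $G$ not be even, and suppose that $u_F'(0)=0$ for all window functions $F$.

*An orthogonality relation.* For a function $F$ of $X_1,\dots,X_n$, differentiating the Gaussian density gives $u_F'(0)=\mathrm E[F\langle\mathbf 1,\zeta\rangle_n]$. Hence
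$$\mathrm E[\langle\mathbf 1,\zeta\rangle_n\mid X_1,\dots,X_n]=0 .$$
Fix a small $\mu>0$. Apply Theorem 2.6 to $Q=P_\mu$, for which $\Lambda_n$ is square integrable, and put $m=\mathrm E\Delta$. Using (5), we obtain
$$\langle\mathbf 1,m\rangle_n=0,\qquad\|m\|_n^2\le\mu^2\kappa_n. \tag{11}$$

*The vector $m$ is nearly constant.* By (6), $\mathrm E\Delta_\tau^2\le C\mu^2$, and all limit laws of $\Delta_\tau$ are carried by $\{z:P_z=P_\mu\}$. For such $z$, Theorem 2.1(i) gives $G(z+x)=G(\mu\pm x)$. So either $z-\mu$ is a period of $G$, or $G(z+\mu-\cdot)=G$.

The periods of $G$ form a discrete group. The set $\{a:G(a-\cdot)=G\}$ is closed and does not contain $0$. Hence there is $\delta>0$ such that, for $\mu<\delta$, either $z=\mu$ or $|z|\ge\delta$. In both cases $|z-\mu|\le2z^2/\delta$. By uniform integrability,
$$\frac1n\sum_{t\le n}|m_t-\mu|\le\mathrm E|\Delta_\tau-\mu|\le C_1\mu^2 \tag{12}$$
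for all large $n$, where $C_1$ does not depend on $\mu$.

*Comparison of two sample sizes.* Put $v=(\mathbf 1+m/\mu)/2$ and $r=v-\mathbf 1$. By (11), $\|v\|_n^2\le\kappa_n/2$. By (12), $\sum_t|r_t|\le C_1\mu n$.

Let $N=\lceil n/10\rceil$ and $n'=n-N$. For $1\le t\le n'$, put $\bar v_t=N^{-1}\sum_{j=1}^Nv_{t+j}$, and define $\bar r$ in the same way. By (8) and stationarity, $\|\bar v\|_{n'}\le\|v\|_n$. Moreover,
$$|\bar r_1|+\sum_{t<n'}|\bar r_{t+1}-\bar r_t|\le\frac3N\sum_t|r_t|\le30C_1\mu ,$$
so (4) gives $\|\bar r\|_{n'}\le C\mu\sqrt{\kappa_{n'}}$. Since $\mathbf 1=\bar v-\bar r$,
$$\sqrt{\kappa_{n'}}\le\sqrt{\kappa_n/2}+C\mu\sqrt{\kappa_{n'}} .$$
For a sufficiently small fixed $\mu$, this implies $\kappa_{n'}\le0.6\,\kappa_n$ for all large $n$. As $n'\ge0.8n$, we get $\kappa_n/n\ge\frac43\,\kappa_{n'}/n'$. Iteration gives $\kappa_n/n\to\infty$, which contradicts Lemma 3.1. So some $F$ has $u_F'(0)\ne0$.

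*The partial sums.* The first-order Hermite term of $F$ is $\sum_i(\mathrm E\,\partial_i\bar F)\xi_i$, and its coefficients sum to $u_F'(0)$. Thus the first-order term of $\sum_{t=1}^nF\circ T^t$ is $u_F'(0)\sum_{t=1}^n\xi_t+O_{L^2}(1)$. By Lemma 3.4, applied to a single series with $W=H=F$, this term accounts asymptotically for the whole variance. This proves (1).

The variance of $\sum_{t=1}^n\xi_t$ is regularly varying with index $2-D$. By (1), the standardized sums of $F\circ T^t$ over $(0,n]$ and over $(2n,3n]$ therefore converge to a Gaussian pair with correlation $\frac12(3^{2-D}-2\cdot2^{2-D}+1)>0$. Strong mixing would make the two limits independent. ∎

### Proof of Theorem 2.1(ii)

Sufficiency is clear. For necessity, part (i) and suitable reflections allow us to assume that $\tilde G_l=G_l$ and that the marginal Gaussian laws agree. Let $c,\tilde c$ be the two cross-covariance functions. Put $\phi=\arctan G_1$ and $\psi=\arctan G_2$, with responses $u$ and $v$.

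*Step 1: $\tilde c=\pm c$.* Fix $(\mu,\nu)$. By Theorem 2.6, $P_{(\mu,\nu)}$ is generated by $(K_1^*\otimes K_2^*,\tilde\zeta)$ for some kernels $K_1^*,K_2^*$. Apply Proposition 3.2 to each component. The autocovariances at non-zero lags already agree, so the scale factors are signs $a_1,a_2$. The responses corresponding to $u$ and $v$ in the lifted model are thus $x\mapsto u(\mu+a_1x)$ and $y\mapsto v(\nu+a_2y)$. The cross-covariance of $\tilde\zeta$ is $\tilde c$. With $\sigma=a_1a_2$, (A1) gives
$$\sum_m\frac{c(k)^m}{m!}u^{(m)}(\mu)v^{(m)}(\nu)=\sum_m\frac{(\sigma\tilde c(k))^m}{m!}u^{(m)}(\mu)v^{(m)}(\nu)\qquad\text{for all }k .$$
Both sides are Gaussian convolutions of $\phi\otimes\psi$, so they are analytic in $(\mu,\nu)$. The plane is covered by the two closed sets on which these identities hold with $\sigma=1$ and with $\sigma=-1$. One of them has interior points and is therefore the whole plane. Lemma 3.3 gives $c=\sigma\tilde c$.

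If $\sigma=1$, we are done. If $\sigma=-1$ and one transformation is even, we reflect the corresponding coordinate and are done as well.

*Step 2: if $\tilde c=-c$ and neither transformation is even, then $c=0$.* By Theorem 2.4, there are window functions $F$ of $X$ and $H$ of $Y$ with $u_F'(0)u_H'(0)\ne0$. Apply Lemma 3.4 with $W=F$ at $(0,0)$ in both models. The left-hand sides agree and $\tilde a_n=-a_n$, so $a_n=o(s_n)$.

Put $\delta_W=u_W-\tilde u_W$. Suppose that $\nu\mapsto\delta_W(0,\nu)$ vanishes at $0$ to order at least $j$ for every window function $W$. This is true for $j=1$. The difference between the two models of $\operatorname{Cov}(W,H\circ T^k)$ is
$$\delta_{W\cdot H\circ T^k}-\delta_Wu_H ,$$
and on the line $\mu=0$ it also vanishes to order at least $j$. Divide the expansion of Lemma 3.4 by $s_n$ and let $n\to\infty$. It follows that $u_H'(\nu)\,\partial_\nu\delta_W(0,\nu)$ vanishes to order at least $j$. Since $u_H'(0)\neq0$, the function $\delta_W(0,\cdot)$ vanishes to order at least $j+1$. By induction and analyticity, $\delta_W(0,\nu)=0$ for all $W$ and $\nu$.

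Now exchange the roles of the two series. The same comparison at $(0,0)$ gives $a_n=o(\sum_kw_k\rho_\xi(k))$. For each fixed $\nu$, the same induction with $F$ in place of $H$ gives $\delta_W(\cdot,\nu)\equiv0$. So all phases of the two models agree, and Lemma 3.3 yields $c=\tilde c=-c$. ∎

### Proof of Theorem 2.5

*Level.* Under the hypothesis, $s\mapsto V_j(s)$ is stationary. By (A6), the event (2) has probability at most $\alpha2^{-i-j}$. These bounds sum to $\alpha$.

For a pair $(F,H)$, put $\gamma(s)=\operatorname{Cov}(F,H\circ T^s)$. Then
$$\mathrm EA_0B_s=2\gamma(s)-\gamma(s-1)-\gamma(s+1).$$
If $\gamma$ is non-zero and tends to zero, this second difference is non-zero for some $s$. The list of pairs is closed under shifts of $H$, so we may take this $s$ to be $0$.

*Part (i).* By Theorem 2.3, $\gamma\ne0$ for some listed pair, and $\gamma(s)\to0$ because $(\xi,\eta)$ is mixing in the ergodic-theoretic sense. So we can choose $j$ with $\mathrm EA_0B_0\ne0$. Only finitely many $s$, say $M$, satisfy $|\mathrm EA_0B_s|\ge|\mathrm EA_0B_0|$. Choose $i$ with $\alpha2^{i-j}\ge M$. By the ergodic theorem, (2) holds with probability tending to one.

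*The signal in (ii) and (iii).* Let $\gamma_\theta$ correspond to the cross-covariance $\theta c$. It is smooth in $\theta$ near zero, vanishes at $\theta=0$, and is supported in a fixed finite set of lags. Put $r=1$ in (ii) and $r=2$ in (iii). We claim that $\partial_\theta^r\gamma_\theta|_{\theta=0}\ne0$ for some window functions $F,H$.

In (ii), take $F,H$ from Theorem 2.4. By (A2),
$$\partial_\theta\gamma_\theta(s)\big|_{\theta=0}=\sum_{i,j}\mathrm E\,\partial_i\bar F\;\mathrm E\,\partial_j\bar H\;c(s+j-i).$$
This is a convolution of three non-zero sequences of finite support, so it is non-zero.

In (iii), take bounded, centered, non-constant variables $g(X_0)$ and $h(Y_0)$, with Hermite ranks $r_1,r_2$. Fix $l$ with $c(l)\ne0$. For large $k$ with $\rho_\xi(k)\rho_\eta(k)\ne0$, put $F=g(X_0)g(X_k)$ and $H=h(Y_l)h(Y_{l+k})$. Since $c(l\pm k)=0$, (A2) gives
$$\partial_\theta^2\gamma_\theta(0)\big|_{\theta=0}=2c(l)^2\Big(\mathrm E\,\partial_0\partial_k\bar F\;\mathrm E\,\partial_l\partial_{l+k}\bar H+\mathrm E\,\partial_0^2\bar F\;\mathrm E\,\partial_l^2\bar H\Big).$$
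By (A1), $|\mathrm E\,\partial_0\partial_k\bar F|\asymp|\rho_\xi(k)|^{r_1-1}$, whereas $\mathrm E\,\partial_0^2\bar F=O(|\rho_\xi(k)|^{r_1})$. The analogous estimates hold for $H$. For large $k$ the first product dominates, which proves the claim.

For fixed windows, these derivatives are continuous bilinear forms on $L^2\times L^2$, and the listed functions span dense subspaces. So the claim holds for a listed pair. Passing to second differences and shifting as above, we find $j$ and $c_1>0$ with
$$|\mathrm E_\theta A_0B_0|\ge c_1|\theta|^r\quad\text{for small }\theta. \tag{13}$$

*The fluctuations.* The spectral densities lie in $L^p$ for some $p\in(1,2]$. By the Hausdorff–Young inequality, $\rho_\xi,\rho_\eta\in\ell^q$ for some integer $q$. Fix $s$ and expand $A_0B_s$ in Hermite polynomials. The covariance matrix of its window is bounded above and below uniformly for small $\theta$. By (A4), the terms of order at least $q$ therefore contribute $O(n)$ to the variance of $\sum_tA_tB_{t+s}$, uniformly for small $\theta$.

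For $s=0$, the remaining terms form a polynomial of degree less than $q$. By (13), the absolute value of its mean, divided by $\sqrt n$, tends to infinity. By (A5), $V_j(0)/\sqrt n\to\infty$ in probability.

Choose $s_0$ such that, for $|s|>s_0$, the Gaussian variables entering $A_0$ are independent of those entering $B_s$. For such $s$, the response of $A_0B_s$ is $u_{A_0}u_{B_s}\equiv0$. In particular the mean is zero. The Hermite term of order $m\ge1$ is a finite combination of Wick products. Split it according to the coordinates $(l_1,\dots,l_m)\in\{1,2\}^m$ involved. In each part, the coefficients are bounded uniformly in $\theta$. Their sum over the time indices is a multiple of a derivative of the response, and hence zero.

The trigonometric polynomial with these coefficients therefore vanishes at the origin. Its squared modulus is at most $C\sum_a|1-e^{i\lambda_a}|^2$. The variance of the corresponding part of $\sum_tA_tB_{t+s}$ is thus at most
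$$C\int\Big|\sum_te^{it(\lambda_1+\dots+\lambda_m)}\Big|^2\sum_{a=1}^m|1-e^{i\lambda_a}|^2\prod_{a'=1}^mf_{l_{a'}}(\lambda_{a'})\,d\lambda .$$
This is $O(n)$: in the $a$-th summand, integrate first over $\lambda_a$ and use that $|1-e^{i\lambda}|^2f_l(\lambda)$ is bounded.

So $V_j(s)=O_P(\sqrt n)$ for each fixed $|s|>s_0$. Choose $i$ with $\alpha2^{i-j}\ge2s_0+1$. Then (2) holds with probability tending to one.

*The lower bound.* The spectral densities are bounded below and $c$ has finite support. So the $n$ canonical correlations $r_t$ between $(\xi_1,\dots,\xi_n)$ and $(\eta_1,\dots,\eta_n)$ are at most $C|\theta_n|$. The relative entropy of the Gaussian sample with respect to its law under independence is
$$-\tfrac12\sum_{t\le n}\log(1-r_t^2)=O(n\theta_n^2).$$
Pinsker's inequality completes the proof. ∎
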